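# Short Proofs for the Effects of Fairness in Evolutionary Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair multi-objective evolutionary algorithm counts offspring and always mutates an individual with the smallest count. Friedrich, Horoba and Neumann showed that on the plateau function *PL* the algorithm Global FEMO needs expected time $O(n^3\log n)$ if the counters belong to decision vectors, but time $2^{\Omega(n^{1/4})}$ with high probability if they belong to objective vectors. We give a short, self-contained proof of this separation that does not divide the run into phases. It also raises the lower bound to $2^{\Omega(n)}$, with probability $1-2^{-\Omega(n)}$. We then reprove their other two separations, on the functions *PLG* and *DP*, and obtain the same stronger lower bound on *PLG*.

## 1 Introduction

Multi-objective evolutionary algorithms maintain a population of incomparable solutions and have to divide their effort among its members. Laumanns, Thiele and Zitzler [10] proposed to do this fairly, by selecting an individual that has produced the fewest offspring. On a plateau, it matters whether a move to an equally good point resets this count.

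Friedrich, Hebbinghaus and Neumann [3] introduced the function *PL*, on which one individual keeps restarting the random walk of another. Friedrich, Horoba and Neumann [4] (journal version [5]) used it to show that fairness in the decision space can be exponentially faster than fairness in the objective space. They also gave a function *PLG* with the opposite behavior, and a function *DP* on which uniform selection beats both mechanisms. Qian, Tang and Zhou [11] later studied a mixture of the two mechanisms. We know of no later simplification of these analyses. Our comparisons and theorem numbers refer to [4].

We regard the separation on *PL* (Theorems 1 and 2) as the main result of [4], and we simplify both of its halves.

- The original lower bound follows a typical run through phases. It limits the size of mutations, waits for $0^n$, waits for the counters to meet, and then maintains an invariant. We instead put the difference of the counters into a potential and examine one step.
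- The original upper bound distinguishes the orders in which the optima may appear, uses four phase lengths, and imports a random-walk bound from Jansen and Wegener [8]. We count the steps by the type of their parent and solve a linear inequality. The random walk takes a few lines.

For completeness, we also prove the remaining four theorems of [4]. Here we stay closer to the original arguments, but derive both lower bounds from one lemma.

The tools are standard. Drift arguments go back to Hajek [6] and He and Yao [7]. See [1, Section 2.3.1] for exponential potentials and [9, Section 4] for the drift analysis of unbiased walks. The restart effect is due to [3]. From [4] we take the counter thresholds of order $n\log n$ and $n^2$, and the idea that an individual that is easy to replace starves one that is hard to improve.

Section 2 describes the algorithms. Section 3 proves the main result. Sections 4 and 5 treat *PLG* and *DP*, and Section 6 concludes.

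## 2 Algorithms

We maximize $f\colon\{0,1\}^n\to\mathbb R^2$. We write $f(x)\succeq f(y)$ if $f(x)$ is at least $f(y)$ in both components, and $f(x)\succ f(y)$ if in addition $f(x)\ne f(y)$. Each algorithm starts with a population $P$ consisting of one uniformly random point and repeats the following step.

1. Select a parent from $P$.
2. Create an offspring $x'$ by flipping each bit of the parent independently with probability $1/n$.
3. Unless some $y\in P$ has $f(y)\succ f(x')$, remove all $y$ with $f(x')\succeq f(y)$ and insert $x'$.

**Global SEMO** selects the parent uniformly. The two fair algorithms keep a counter for each member of $P$, initially 0. They select uniformly among the members with the smallest counter, and increment that counter.

- In **Global FEMO$_{ds}$**, an inserted offspring gets counter 0 unless the same point was already in $P$.
- In **Global FEMO$_{os}$**, it gets counter 0 unless a point with the same objective vector was already in $P$.

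In the excepted cases, the old counter is kept. The *optimization time* is the number of steps until $f(P)$ contains every maximal objective vector.

Throughout, $n$ is sufficiently large, $|x|_1$ is the number of 1-bits of $x$, and $H$ is the Hamming distance. A mutation creates a given point at distance $d\ge1$ with probability
$$\pi_d=n^{-d}(1-1/n)^{n-d}\in[n^{-d}/e,\;n^{-d}].$$
It flips at least $d$ bits with probability at most $\binom nd n^{-d}\le 1/d!$. For the initial point we use the Chernoff bound: $N$ uniform bits contain at least $(1/2+\varepsilon)N$ ones with probability at most $e^{-2\varepsilon^2N}$.

The selection rule has the following immediate consequence.

**(F)** Suppose that a counter is never reset, and that whenever its owner is selected from a population of two, the other counter is at most $b$. Then there are at most $b+1$ such selections.

## 3 Advantages of Decision-Space Fairness

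In this section we prove the main separation. Let $s_i=1^i0^{n-i}$ and $SP=\{s_1,\dots,s_n\}$, and define
$$PL(x)=\begin{cases}(n-|x|_1,\,1)&x\notin SP,\\ (n+1,\,0)&x\in SP\setminus\{1^n\},\\ (n+2,\,0)&x=1^n.\end{cases}$$
The task is to find $0^n$ and $1^n$. We call $SP\setminus\{1^n\}$ the *plateau*.

The population contains at most one point $x\notin SP$ and at most one point $y\in SP$, and once either exists, it can only be replaced by another of its kind. The value $|x|_1$ never increases. Until $1^n$ is found, every offspring in $SP$ becomes the new $y$.

Let $|x|_1=k\ge1$. Of the $k$ points obtained by flipping one 1-bit of $x$, at most one lies in $SP$, and none does if $k=1$. Hence
$$\Pr[\text{a mutation of }x\text{ decreases }|x|_1]\ \ge\ \frac{\max\{1,k-1\}}{en}\ \ge\ \frac{k+1}{3en}.\tag{1}$$

We begin with fairness in the objective space. Here every mutation of $y$ has to be matched by a mutation of $x$, and a mutation of $x$ tends either to improve $x$ or to send $y$ back to $s_1$.

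**Theorem 1.** *With probability $1-2^{-\Omega(n)}$, Global FEMO$_{os}$ needs $2^{\Omega(n)}$ steps to optimize PL.*

*Proof.* Let $h=\lceil 3n/4\rceil$, $\lambda=1.04$ and $\mu=1+1/(20n)$. With probability $1-2^{-\Omega(n)}$, the initial point lies outside $SP$ and has at most $h$ ones. Fix such a point, and freeze the run when $1^n$ appears.

Let $M=\max\{|x|_1,|y|_1\}$ if $y$ exists, and $M=h$ otherwise. Let $a$ be the counter of $x$, and let $b$ be the number of mutations of plateau points so far. As long as $y$ is on the plateau, $b$ is its counter. Define
$$V=(|x|_1+1)\,\lambda^M,\qquad D=\max\{0,\,a-b+1\},\qquad \Phi=V\mu^D.$$
We condition on the current state and on the parent, and mark values after the step by a prime.

The value $V$ increases only if the offspring is $s_{M+d}$ for some $d\ge1$, and then by the factor $\lambda^d$. This has probability at most $n^{-d}$, since the parent has at most $M$ ones. Thus increases contribute at most
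$$V\sum_{d\ge1}(\lambda^d-1)n^{-d}=V\Big(\frac{0.04}{n}+O(n^{-2})\Big)\le(\mu-1)V$$
to $E[V'-V]$. There are three cases.

*The parent is $y$.* Then $b\le a$. Since $b$ grows and $a$ does not, $D'\le D-1$. Hence $E[\Phi']\le\mu V\mu^{D-1}=\Phi$.

*The parent is $x$, and $x\ne0^n$ or $M\ge h$.* If $|x|_1=k\ge1$, the event in (1) lowers $V$ by at least $V/(k+1)$. If $x=0^n$, the offspring is $s_1$ with probability at least $1/(en)$, which lowers $V$ to $\lambda\le 2V/3$. Either way, $E[V']\le(\mu-1/(3en))V$. Since $D'\le D+1$ and $3e<10$,
$$E[\Phi']\le\Big(1+\frac1{20n}\Big)\Big(1-\frac1{20n}\Big)\Phi\le\Phi.$$

*The parent is $x=0^n$, and $M<h$.* Then $y$ exists, so $a\le b$ and $D'\le2$. Hence $E[\Phi']\le\mu^3\lambda^h\le2\lambda^h$.

In every case $E[\Phi']\le\Phi+2\lambda^h$. Initially $\Phi\le2n\lambda^h$, and $\Phi\ge\lambda^n$ once $1^n$ has appeared. By Markov's inequality, $1^n$ appears within $t$ steps with probability at most $2(n+t)\lambda^{h-n}$. For $t=\lfloor\lambda^{n/8}\rfloor$, this is $2^{-\Omega(n)}$. $\square$

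For the upper bound, we measure progress on the plateau by the square of the position. A bonus at the end point pays for long backward jumps.

**Lemma 1.** *Let $1\le i<N\le n$. Put $g(j)=j^2$ for $j<N$, and $g(N)=2N^2$. Then*
$$\sum_{1\le j\le N,\ j\ne i}\pi_{|j-i|}\,\big(g(j)-g(i)\big)\ \ge\ \frac2{en}.$$

*Proof.* Let $r=N-i$. Set aside the bonus $g(N)-N^2$, which contributes $N^2\pi_r$. The jumps of a length $d\le r$ then contribute $2d^2\pi_d$ if $i-d\ge1$, and $(2id+d^2)\pi_d$ otherwise. Together they give at least $2\pi_1\ge2/(en)$. The longer jumps lose at most $N^2\sum_{d>r}\pi_d\le N^2\pi_r$, because $\pi_{d+1}=\pi_d/(n-1)$. The bonus covers this loss. $\square$

With fairness in the decision space, every move on the plateau resets the counter of $y$. Therefore $0^n$ is selected too rarely to undo the progress of $y$.

**Theorem 2.** *Global FEMO$_{ds}$ optimizes PL in $O(n^3\log n)$ expected steps.*

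*Proof.* Stop the run when both optima have been found or after $t$ steps, so that all expectations are finite. Let $A$, $B$, $C_0$ and $C_1$ count the steps whose parent is, respectively, outside $SP\cup\{0^n\}$, on the plateau, equal to $0^n$, and equal to $1^n$. By (1),
$$E[A]\le\sum_{k=1}^n\frac{3en}{k+1}=O(n\log n).$$

*Mutations of the optima.* Call a mutation of a plateau point $s_i$ a *miss* if its offspring is not $s_{i+1}$. Let $L=\lceil3en\ln n\rceil$. Let $R$ be the number of indices $j$ such that the plateau mutations numbered $j,\dots,j+L-1$ all take place and all miss. Then
$$E[R]\le\sum_{j\ge1}\Pr[B\ge j]\Big(1-\frac1{en}\Big)^L\le\frac{E[B]}{n^3}.$$
If a plateau point has counter $b$, the last $b$ plateau mutations were misses, so $b\le L-1+R$.

The counters of $0^n$ and $1^n$ are never reset. Either point is alone in $P$ for at most $en$ expected steps, since flipping its first bit creates an incomparable point. Before the run ends, a companion of $0^n$ lies on the plateau, and a companion of $1^n$ has counter at most $A$. So (F) gives
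$$E[C_0]\le en+L+E[B]/n^3,\qquad E[C_1]\le en+1+E[A].\tag{2}$$

*Mutations on the plateau.* Consider the quantity $g(|y|_1)\in[0,2n^2]$ with $N=n$, taken to be 0 while $y$ does not exist. By Lemma 1, a plateau mutation raises it by at least $2/(en)$ in expectation. A mutation of $1^n$ does not change it.

Since $H(x,s_j)\ge\max\{1,\,|j-|x|_1|\}$, a mutation of $x$ hits $SP$ with probability at most $1/n+2\sum_{d\ge1}n^{-d}\le4/n$. It then lowers the quantity by at most $n^2$, as $1^n$ is never replaced. Summing the expected changes over all steps, we get
$$2n^2\ \ge\ \frac2{en}E[B]-4n\,E[A+C_0].$$
Together with (2), this yields
$$E[B]\ \le\ en^3+2en^2E[A+C_0]\ \le\ O(n^3\log n)+\frac{2e}{n}E[B].$$
Hence $E[B]=O(n^3\log n)$, and by (2) the same bound holds for $E[A+B+C_0+C_1]$. The constants do not depend on $t$, so the theorem follows by letting $t\to\infty$. $\square$

## 4 Advantages of Objective-Space Fairness

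We turn to the function on which the two mechanisms exchange roles. Let $n$ be divisible by 8, $SP_1=\{s_i\mid1\le i<3n/4\}$ and $SP_2=\{s_{3n/4+2i}\mid0\le i\le n/8\}$. Define
$$PLG(x)=\begin{cases}(n-|x|_1,\,1)&x\notin SP_1\cup SP_2,\\ (n+1,\,1)&x\in SP_1,\\ (n+2+i,\,0)&x=s_{3n/4+2i}\in SP_2.\end{cases}$$
The task is to find $1^n$ and a point of $SP_1$. The population contains at most one point $x\notin SP_2$ and at most one point of $SP_2$.

**Theorem 3.** *For $n$ divisible by 8, Global FEMO$_{os}$ optimizes PLG in $O(n^3)$ expected steps.*

*Proof.* Let $A$ count the steps with a parent outside $SP_1\cup SP_2$. Estimate (1) still applies to these parents, and a mutation of $0^n$ creates $s_1$ with probability at least $1/(en)$. So $E[A]=O(n\log n)$. Let $G$ count the steps with a parent in $SP_2\setminus\{1^n\}$. Each of them improves its parent with probability at least $1/(en^2)$, so $E[G]\le en^3/8$.

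For the steps with $P\subseteq SP_1$, use Lemma 1 with $N=3n/4$, and give every population that meets $SP_2$ the value $g(N)$. Jumps into $SP_2$ beyond $s_N$ only add to the drift. So the expected number of these steps is at most $2N^2\cdot en/2\le en^3$.

The counter of the vector $(n+1,1)$ is never reset. By (F), at most $G+1$ further steps have a parent in $SP_1$. Finally, as in (2), the expected number of steps with parent $1^n$ is at most $en+1+E[A]$. $\square$

The remaining lower bounds share one argument. Fix for every point $x$ a Hamming neighbor $x^+$, and call a mutation of $x$ a *miss* if its offspring is not $x^+$. A counter is *clean* if it has counted only misses since it was last set to 0.

**Lemma 2.** *Let $y_0,\dots,y_r$ satisfy $H(y_i,y_j)=2|i-j|$ and $f(y_0)\prec\dots\prec f(y_r)$. Suppose that for $i<r$ no other point has the objective vector $f(y_i)$. Call a step with parent $y_i$ and offspring $y_j$, $j>i$, an advance of length $2(j-i)$.*

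*Run either fair algorithm from any initial point. Stop after $\lfloor 2^{n/300}\rfloor$ steps, or as soon as no member of $P$ has a clean counter. With probability $1-2^{-\Omega(n)}$, the advances up to then have total length less than $n/16$.*

*Proof.* Let $L=\lceil n^2/100\rceil$. Counters are set to 0 at most $2^{n/300}+1$ times. Each time, the counter goes on to count $L$ misses in a row with probability at most $(1-1/(en))^L\le e^{-n/300}$. So with probability $1-2^{-\Omega(n)}$, all clean counters stay below $L$, and then every parent has a counter below $L$ when it is selected.

A point $y_i$ with $i<r$ leaves $P$ only when it is dominated, and it never returns. It therefore makes at most one advance, and on the above event it is mutated at most $L$ times. Draw its first $L$ offspring beforehand, and let $X_i$ be the greatest length of an advance among them, or 0 if there is none. The $X_i$ are independent, and
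$$E[2^{X_i}]\le1+L\sum_{d\ge1}4^dn^{-2d}\le e^{1/20}.$$
As $r\le n/2$, Markov's inequality gives $\Pr[\sum_iX_i\ge n/16]\le e^{n/40}\,2^{-n/16}=2^{-\Omega(n)}$. $\square$

In [4], the next theorem has $n^{1/2}$ in place of $n$ in both exponents.

**Theorem 4.** *For $n$ divisible by 8, with probability $1-2^{-\Omega(n)}$, Global FEMO$_{ds}$ needs $2^{\Omega(n)}$ steps to optimize PLG.*

*Proof.* With probability $1-2^{-\Omega(n)}$, the initial point has fewer than $3n/4$ ones, and each of the first $2^{n/300}$ mutations flips fewer than $n/8$ bits. Then $x$ always has fewer than $3n/4$ ones, and its offspring in this period have fewer than $7n/8$. So reaching $1^n$ requires advances on $SP_2$ of total length more than $n/8$.

Put $(0^n)^+=s_1$ and $s_1^+=s_2$. For every other point, obtain $x^+$ by flipping the rightmost 1-bit. The offspring $x^+$ would always replace the individual $x$, so the counter of $x$ is always clean. Lemma 2, applied to $SP_2$, completes the proof. $\square$

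## 5 Drawbacks of Both Fairness Mechanisms

The last function offers two routes to the optimum, a long path and a short path with gaps. Let $n=2k^2$ with $k$ even.

The long $k$-path [2, 12] of dimension $k$ is $(0^k,0^{k-1}1,\dots,1^k)$. From a path $(p_1,\dots,p_m)$ we obtain the path with $k$ more dimensions as
$$(0^kp_1,\dots,0^kp_m,\ \ 0^{k-1}1p_m,\dots,01^{k-1}p_m,\ \ 1^kp_m,\dots,1^kp_1).$$
Consecutive points are Hamming neighbors, and
$$H(p_i,p_j)\ge\min\{|i-j|,\,k\}.\tag{3}$$
This follows by induction. Points in different copies differ in $k$ bits, and each move along the middle part away from a copy adds one to the distance from every point of that copy. Within the middle part, the distance equals the difference of the indices.

From now on, $(p_1,\dots,p_\ell)$ is the path of dimension $n/2$. We have $\ell=(2^k-1)k+1$, and the last $(2^{k-1}-1)k+1$ points begin with $1^k$. Let $\ell'=n/4+1$ and $q_j=1^{2j-2}0^{n/2-2j+2}$, and put
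$$LP=\{p_i0^{n/2}\mid1<i\le\ell\},\qquad GP=\{0^{n/2}q_j\mid1<j\le\ell'\},\qquad W=LP\cup GP.$$
Let $u(x)$, $v(x)$ and $w(x)$ count the ones of $x$ in the first $k$ positions, in the second half, and elsewhere. With $z(x)=1-u(x)/n-v(x)/n^2-w(x)/n^3$, define
$$DP(x)=\begin{cases}(z(x),\,2+z(x))&x\notin W,\\ (1+i/\ell,\,1+i/\ell)&x=p_i0^{n/2},\ 1<i<\ell,\\ (2+j/\ell',\,j/\ell')&x=0^{n/2}q_j,\ 1<j<\ell',\\ (3,3)&x\in\{p_\ell0^{n/2},\,0^{n/2}1^{n/2}\}.\end{cases}$$
The task is to reach the end of either path. Until then, $P$ contains at most one point of $LP$, at most one of $GP$, and at most one point $x\notin W$, and points of different kinds are incomparable. The triple $(u(x),v(x),w(x))$ never increases lexicographically.

We use two properties of $W$.

**(a)** No three points of $W$ have pairwise distance 2. Indeed, $LP$ and $GP$ are at distance at least 3. Distance 2 forces an index difference of exactly 1 on $GP$, and by (3) of exactly 2 on $LP$.

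**(b)** Every $x\notin W\cup\{0^n\}$ has a 1-bit whose flip gives a point outside $W$. For $|x|_1\ge3$ this follows from (a). For $|x|_1\le2$, note that $0^n\notin W$ and that only one point of $W$ has a single 1-bit.

The upper bound for uniform selection is a fitness-level argument, as in [4].

**Theorem 5.** *For $n=2k^2$ with $k$ even, Global SEMO optimizes DP in $O(n^3)$ expected steps.*

*Proof.* Since $|P|\le3$, a prescribed flip of one or two bits in a prescribed individual has probability at least $1/(3en^2)$ per step. We show that $O(n)$ such successes suffice.

One flip in the second half of a point of $W$ makes $v$ odd, and so provides a point $x\notin W$. Next we repeatedly lower the first nonzero entry of $(u(x),v(x),w(x))$, which cannot increase. To lower $u$ or $v$, flip one of the corresponding 1-bits together with one of three fixed positions counted by $w$. By (a), one of the three results lies outside $W$. To lower $w$, use (b). After at most $n$ such successes we have $x=0^n$. At most $n/4$ further two-bit flips lead to the end of $GP$. $\square$

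**Theorem 6.** *For $n=2k^2$ with $k$ even, with probability $1-2^{-\Omega(\sqrt n)}$, each of Global FEMO$_{ds}$ and Global FEMO$_{os}$ needs $2^{\Omega(\sqrt n)}$ steps to optimize DP.*

*Proof.* Consider the first $2^k$ steps, stopping if an optimum appears. Put $(p_i0^{n/2})^+=p_{i+1}0^{n/2}$ for $1\le i<\ell$, which includes the point $0^n$. For the other points outside $W$, choose $x^+$ by (b). Elsewhere the choice is arbitrary.

If $P$ meets $LP$, that individual has a clean counter, since anything but a miss would have improved it. Otherwise $x$, if it exists, has a clean counter, since anything but a miss would have improved it or created a point of $LP$.

Let $\delta=k/8$. With probability $1-2^{-\Omega(k)}$, all of the following hold.

- The initial point lies outside $W$ and has $u\le3k/4$ and $v\le5n/16$.
- Every mutation flips at most $\delta$ bits.
- The advances on $GP$ have total length less than $n/16$ (Lemma 2).

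We show that then neither path is completed.

*The long path.* We always have $u(x)\le3k/4$, and $u=0$ on $GP$. So a point beginning with $1^k$ can only have a parent in $LP$. By (3), such a parent gains at most $\delta$ positions on the path. Reaching the end therefore takes more than $(2^{k-1}-1)k/\delta>2^k$ steps.

*The short path.* Let $M$ be the maximum of $v(x)+\delta$ and the $v$-values of all points of $GP$ created so far. Offspring of $x$ and of points of $LP$ have $v\le M$. Hence $M$ grows only in two ways.

The first is an advance, which raises $M$ by at most its length. The second is an increase of $v(x)$. This requires $u(x)$ to fall, so it happens at most $3k/4$ times. Whatever the parent, the new $x$ has $v\le M+\delta$, so $M$ grows by at most $2\delta$. Altogether,
$$M\le\frac{5n}{16}+\delta+\frac n{16}+\frac{3k}4\cdot2\delta=\frac{15n}{32}+\frac k8<\frac n2.$$
Thus $0^{n/2}1^{n/2}$ is not created. $\square$

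## 6 Conclusions

On *PL*, both fairness mechanisms can be analyzed without describing a typical run. With fairness in the objective space, the counter difference charges each plateau step to a step that lowers the potential in expectation. With fairness in the decision space, the counters bound the number of harmful steps in terms of the number of useful ones. This gives a shorter proof of the main separation and a stronger lower bound (Section 3). The other two separations follow from similar counting and one lemma on starved individuals (Sections 4 and 5).

We have not determined whether the logarithmic factor in Theorem 2 is necessary. It would also be interesting to find potentials of this kind for populations whose size grows with $n$.

## References

[1] B. Doerr. Does comma selection help to cope with local optima? arXiv:2004.01274, 2020.

[2] S. Droste, T. Jansen, and I. Wegener. On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science*, 276:51–81, 2002.

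[3] T. Friedrich, N. Hebbinghaus, and F. Neumann. Plateaus can be harder in multi-objective optimization. In *Proc. of CEC '07*, pages 2622–2629. IEEE Press, 2007.

[4] T. Friedrich, C. Horoba, and F. Neumann. Runtime analyses for using fairness in evolutionary multi-objective optimization. Technical Report CI-251/08, Technische Universität Dortmund, 2008.

[5] T. Friedrich, C. Horoba, and F. Neumann. Illustration of fairness in evolutionary multi-objective optimization. *Theoretical Computer Science*, 412(17):1546–1556, 2011.

[6] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[7] J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1):57–85, 2001.

[8] T. Jansen and I. Wegener. Evolutionary algorithms – how to cope with plateaus of constant fitness and when to reject strings of the same fitness. *IEEE Transactions on Evolutionary Computation*, 5(6):589–599, 2001.

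[9] T. Kötzing. Theory of stochastic drift. arXiv:2406.14589, 2024.

[10] M. Laumanns, L. Thiele, and E. Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation*, 8(2):170–182, 2004.

[11] C. Qian, K. Tang, and Z.-H. Zhou. Selection hyper-heuristics can provably be helpful in evolutionary multi-objective optimization. In *Proc. of PPSN XIV*. Springer, 2016.

[12] G. Rudolph. *Convergence Properties of Evolutionary Algorithms*. Verlag Dr. Kovač, Hamburg, 1997.
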